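# A bang-bang principle for step function controls of the heat equation with even polynomial targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-dimensional heat equation is steered as close as possible to a non-constant even polynomial by a Robin or Dirichlet boundary control with $|u|\le1$. The control is a step function on $K$ equal cells, and the state equation is solved exactly. It is proved that the optimal control equals $\pm1$ on all but $O(\ln^2K)$ cells and has $O(\ln^2K)$ jumps, whether or not the target is reachable. If the target is reachable by a control with $\|u\|_\infty<1$, the number of jumps has exactly this order. In that case the distance from the target is asymptotic to an explicit multiple of a power of $1/(K\ln\ln K)$. The main tool is a comparison of minors of the Green's function with Cauchy determinants.

**AMS Subject Classification.** 49K20, 49K30, 49M25, 93B03, 15B48

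**Keywords.** heat equation, boundary control, box constraints, reachability, bang-bang principle, total positivity

## 1 Introduction

We study the problem

$$\min\ \tfrac12\int_0^1\big(y(x,T)-y_d(x)\big)^2dx \tag{1.1}$$

for the heat equation

$$y_t=y_{xx}\ \text{ in }(0,1)\times(0,T],\qquad y_x(0,t)=0,\qquad \mathcal By(\cdot,t)=u(t),\qquad y(\cdot,0)=0, \tag{1.2}$$

under the constraint

$$|u(t)|\le1\quad\text{a.e. in }(0,T). \tag{1.3}$$

Here $\mathcal By=y(1)+\alpha^{-1}y'(1)$, with $0<\alpha<\infty$ (Robin) or $\alpha=\infty$ (Dirichlet). We call $y_d$ *reachable* if $y(\cdot,T)=y_d$ for some control satisfying (1.3). It is *strictly reachable* if this is possible with $\|u\|_\infty<1$.

Let $(P_h)$ be the same problem with $u$ restricted to step functions on $K\ge2$ cells of length $h=T/K$. We denote its optimal control by $\bar u_h$ and the minimal $L^2$-distance from $y_d$ by $\rho_h$.

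Dhamo and Tröltzsch [6] used such step functions together with the Fourier method, and asked how reachability can be recognized from a computation. Two indicators are available. The first is the shape of the control. For an unreachable target, the optimal control of (1.1)–(1.3) is bang-bang, so a computed control that is not bang-bang points to reachability. The second is the size of the residual. They caution that neither gives a proof. We determine what the two indicators show when $(P_h)$ is solved without any error.

Our targets are the non-constant even polynomials. Evenness is necessary for a polynomial to be reachable, because final states are analytic and symmetric about $x=0$. The class contains Schittkowski's benchmark $(1-x^2)/2$ from [17], the main example of [6].

In Section 3 we show that the first indicator disappears on fine grids. For every target in this class, reachable or not, $\bar u_h=\pm1$ outside $O(\ln^2K)$ cells, and $\bar u_h$ has $O(\ln^2K)$ jumps. The bound on the jumps is attained if $y_d$ is reachable and $|\mathcal By_d|<1$. The proof rests on an inequality for minors of the Green's function, established in Section 4. Section 5 gives a lower bound for $\rho_h$ that is asymptotically exact for strictly reachable targets. For Schittkowski's target under Robin control, treated in Section 6, it reads

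$$\rho_h\ge(1-o(1))\,\alpha\sqrt{\frac{8}{175\pi}}\,\Big(\frac{h}{2\ln\ln K}\Big)^{7/4}.$$

The bang-bang principle for unreachable targets is classical, see [9] and the account in [20]. Christof [2] recently showed, for Neumann control, that infinitely many switching points can occur. These arguments need a nonzero adjoint state of the continuous problem, so they say nothing about reachable targets. The reachable space without constraints is now known [10]. Error estimates for time discretizations exist for bang-bang solutions under a structural assumption on the adjoint state [4], for linear-quadratic problems [19], and for time-optimal control to a ball [21]. We know of no earlier bang-bang principle for $(P_h)$ with a reachable target, and of no earlier determination of the order of $\rho_h$ for these targets.

## 2 Fourier representation of the discrete problem

Let $e_n$, $n\ge1$, be the normalized eigenfunctions of $-e''=\lambda e$, $e'(0)=0$, $\mathcal Be=0$. The eigenvalues $\lambda_n$ are positive, and $\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n}\to\pi$. The numbers $b_n=-e_n'(1)$ satisfy

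$$b_n^2=\frac{2\alpha^2\lambda_n}{\lambda_n+\alpha^2+\alpha}\quad(\alpha<\infty),\qquad b_n^2=2\lambda_n\quad(\alpha=\infty). \tag{2.1}$$

We reverse time, setting $v(s)=u(T-s)$ for $0<s<T$ and $v=0$ for $s>T$. With $\hat v(\lambda)=\int_0^\infty v(s)e^{-\lambda s}ds$, the final state has the Fourier coefficients $b_n\hat v(\lambda_n)$, cf. [6, Section 2].

From now on, $y_d$ is an even polynomial of degree $2d\ge2$. Put

$$\gamma_j=(-1)^j\,\mathcal By_d^{(2j)},\qquad g(s)=\sum_{j=0}^d\gamma_j\frac{s^j}{j!}.$$

Since $\gamma_d\neq0$, there is a least index $m\ge1$ with $\gamma_m\ne0$. For smooth $y$ with $y'(0)=0$, integration by parts gives

$$\lambda_n\langle y,e_n\rangle=b_n\mathcal By-\langle y'',e_n\rangle . \tag{2.2}$$

Hence $\langle y_d,e_n\rangle=b_n\hat g(\lambda_n)$ and

$$\|y(\cdot,T)-y_d\|^2=\sum_nb_n^2\,\hat w(\lambda_n)^2,\qquad w:=v-g\ \text{ on }(0,\infty). \tag{2.3}$$

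If $v$ reaches $y_d$, then $|\gamma_0|=\lim|\lambda_n\hat v(\lambda_n)|\le\|v\|_\infty$. Thus strict reachability implies $|\mathcal By_d|<1$.

If $v$ takes the value $v_k$ on the cell $I_k=(kh,(k+1)h)$, then

$$\lambda\hat v(\lambda)=(1-z)\sum_kv_kz^k,\qquad z=e^{-\lambda h}. \tag{2.4}$$

The switching function is

$$\varphi(s)=\int_0^\infty G(s+x)\,w(x)\,dx=\sum_nb_n^2\hat w(\lambda_n)e^{-\lambda_ns},\qquad G(t):=\sum_nb_n^2e^{-\lambda_nt}. \tag{2.5}$$

It is analytic and integrable on $(0,\infty)$, since $\hat w(\lambda_n)=O(1/\lambda_n)$.

**Lemma 2.1** *Problem $(P_h)$ has exactly one solution. Its switching function does not vanish identically, and for $k<K$*

$$\int_{I_k}\varphi\ne0\quad\Longrightarrow\quad v_k=-\operatorname{sign}\int_{I_k}\varphi . \tag{2.6}$$

*Proof.* The polynomial (2.4) is determined by its values at the points $e^{-\lambda_nh}$. So (2.3) is strictly convex in $(v_0,\dots,v_{K-1})$. Its derivative with respect to $v_k$ is $2\int_{I_k}\varphi$, which gives (2.6). As $n\to\infty$, $\lambda_n\hat v(\lambda_n)$ approaches its limit exponentially fast, whereas $\lambda_n\hat g(\lambda_n)-\gamma_0\sim\gamma_m\lambda_n^{-m}$. Hence not all $\hat w(\lambda_n)$ vanish. □

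Below, $c$ and $C$ denote positive constants that may depend on $\alpha$, $T$ and $y_d$, but not on $K$.

## 3 Bang-bang structure of the discrete optimal control

### 3.1 The main theorem

A cell is called *free* if $|\bar u_h|<1$ on it.

**Theorem 3.1** *Let $0<\alpha\le\infty$, $T>0$, and let $y_d$ be a non-constant even polynomial.*

*(i) For every $K\ge2$, the control $\bar u_h$ has at most $C\ln^2K$ free cells and at most $C\ln^2K$ jumps.*

*(ii) Suppose that $y_d$ is reachable and $|\mathcal By_d|<1$. Then, for large $K$, the sequence of values of $\bar u_h$ on the non-free cells changes sign at least $c\ln^2K$ times.*

The target $y_d=0$, for which $\bar u_h=0$, shows that the word "non-constant" cannot simply be dropped.

The idea for (i) comes from the Markov–Stieltjes inequalities [14]. By (2.5), each zero $s_i$ of $\varphi$ gives a function $G(s_i+\cdot)$ orthogonal to $w$. By (2.6), there are nearly enough such functions to copy the sign pattern of $w$. We copy it outside one dyadic interval, which must then balance all the rest. The following result shows that it cannot do so if it contains many sign changes.

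**Proposition 3.2** *Let $0<s_1<\dots<s_N$, and let $P$ be a real polynomial of degree $N-1$ whose zeros are all positive. Then some linear combination $f$ of the functions $G(s_i+\cdot)$ has the form $f=PH$. Here $H$ is holomorphic in the right half-plane and positive on $(0,\infty)$, it satisfies $|H(x+iy)|\le H(x)$, and*

$$x\mapsto H(x)\prod_{i=3}^N(x+s_i)\quad\text{is nonincreasing on }(0,\infty). \tag{3.1}$$

The proof is given in Section 4. In the rest of this section, $v$, $w$ and $\varphi$ belong to $\bar u_h$.

### 3.2 Proof of the upper bound

**Replacing $g$ by a step function.** The function $w$ may change sign inside cells, and (2.6) does not account for these changes. We remove them on $(h,\infty)$. Let $\tilde g$ be the polynomial with $\int_0^1\tilde g(s-h\vartheta)\,d\vartheta=g(s)$. It has the form $g+\sum_{l=1}^dc_lh^lg^{(l)}$ with absolute constants $c_l$. Put $\bar g=\tilde g(kh)$ on $I_k$, and

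$$\ell(y)=\sum_{j\ge1}\frac{e^{-2\pi j|y|}}{j}.$$

**Lemma 3.3** *Every linear combination $f$ of functions $G(s_i+\cdot)$, $s_i>0$, satisfies*

$$\Big|\int_h^\infty(\bar g-g)f\Big|\le Ch^{m+1}\int_{\mathbb R}(1+|y|)^d\,|f(h+ihy)|\,\ell(y)\,dy .$$

*Proof.* The argument is that of the Abel–Plana formula. With $\{\cdot\}$ denoting the fractional part, Taylor's formula gives

$$\bar g(s)-g(s)=\sum_{r=1}^d\frac{(-h)^r}{r!}\Big(\{s/h\}^r-\frac1{r+1}\Big)\tilde g^{(r)}(s).$$

The periodic factors have mean zero and Fourier coefficients $O(1/|j|)$. By Parseval's identity, their series may be integrated termwise. The function $f$ is holomorphic and $O(e^{-\lambda_1\operatorname{Re}s})$ in $\operatorname{Re}s\ge0$. For $\pm j>0$, rotating the path of integration yields

$$\int_h^\infty e^{2\pi ijs/h}\,\tilde g^{(r)}f\,ds=\pm ih\int_0^\infty e^{-2\pi|j|y}\,(\tilde g^{(r)}f)(h\pm ihy)\,dy .$$

The polynomial $g(hz)-\gamma_0$ has coefficients $O(h^m)$. Hence so does $h^r\tilde g^{(r)}(hz)$ for $r\ge1$. Summing over $j$ and $r$ proves the claim. □

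**Nodes and zeros of $\varphi$.** Call $I_k$, $k\ge1$, *regular* if $k<K$ and $|\tilde g(kh)|\le1$. We choose signs $\varepsilon_k\in\{\pm1\}$ with $\varepsilon_k(v-\bar g)\ge0$ on $I_k$ as follows.

- On a regular cell with $|v_k|=1$, take $\varepsilon_k=v_k$.
- On a regular free cell, take any sign with the required property.
- On all other cells, take $\varepsilon_k=-1$ if $\tilde g(kh)\ge0$, and $\varepsilon_k=1$ otherwise.

Let $\mathcal N=\{k\ge2:\varepsilon_{k-1}\ne\varepsilon_k\}$. Let $\mathcal N_0$ consist of those $k\in\mathcal N$ for which $I_{k-1}$ and $I_k$ are both regular. If $k\in\mathcal N\setminus\mathcal N_0$, then either $k=K$, or one of the polynomials $\tilde g$, $\tilde g\pm1$ vanishes in $[(k-1)h,kh]$. Therefore

$$|\mathcal N\setminus\mathcal N_0|\le6d+1. \tag{3.2}$$

On a regular cell, (2.6) gives $\varepsilon_k\int_{I_k}\varphi\le0$. Since $\varphi$ is analytic and not identically zero, there is a point $\xi_k\in I_k$ with $\varepsilon_k\varphi(\xi_k)<0$. Each $k\in\mathcal N_0$ thus yields a zero $s(k)\in(\xi_{k-1},\xi_k)$ of $\varphi$. These zeros are distinct, and

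$$0<s(k)<(k+1)h. \tag{3.3}$$

**The test functions.** On $I_0$, the function $w$ is a polynomial of degree $d$. So there is a polynomial $P_0$ of degree at most $d+1$, with leading coefficient $\varepsilon_1$ and all zeros in $(0,1]$, such that $w(hz)P_0(z)\ge0$ for $0<z<1$. For $\mathcal M\subset\mathcal N$ and $J\in\mathbb N$, put

$$P_{\mathcal M}(z)=P_0(z)\prod_{k\in\mathcal M}\frac{k-z}{k-1}\ \prod_{j=1}^J\Big(1+\frac{1-z}{j}\Big)^2 .$$

By construction,

$$(v-\bar g)(hz)\,P_{\mathcal N}(z)\ge0\qquad\text{for a.e. }z>1. \tag{3.4}$$

The last product in $P_{\mathcal M}$ does not affect signs. It makes the first cell dominate the error in Lemma 3.3.

**Lemma 3.4** *There are $J$ and $c>0$, independent of $K$ and $\mathcal M$, with the following property. Let $s_1<\dots<s_N$ be positive zeros of $\varphi$, where $N=\deg P_{\mathcal M}+1$. Let $f=P_{\mathcal M}(\cdot/h)\,H$ be given by Proposition 3.2. Then*

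$$c\,h^{m+1}H(h)\le-\int_h^\infty(v-\bar g)f . \tag{3.5}$$

*Proof.* Since $\int_0^\infty wf=0$, the right-hand side equals $\int_0^hwf+\int_h^\infty(\bar g-g)f$.

On $I_0$ we have $wf\ge0$ and $H\ge H(h)$. For $0<z<\frac12$, the product over $\mathcal M$ is at least $1$, and the product over $j$ is at least $\prod_{j\le J}(1+1/j)=J+1$. The coefficient of $z^m$ in $w(hz)$ is $-\gamma_mh^m/m!$. By compactness, $\int_0^{1/2}|pq|\ge c\|p\|\|q\|$ for polynomials of bounded degree, where $\|\cdot\|$ is the largest modulus of a coefficient. Consequently,

$$\int_0^hwf\ge c_1(J+1)\,h^{m+1}H(h).$$

From $\prod_{j\ge1}(1+y^2/j^2)\le e^{\pi|y|}$ we obtain

$$|f(h+ihy)|\le H(h)\,(1+|y|)^{d+1}e^{3\pi|y|/2}.$$

The function $\ell$ is locally integrable and decays like $e^{-2\pi|y|}$. So Lemma 3.3 bounds the second integral by $C_1h^{m+1}H(h)$ in modulus. Neither $c_1$ nor $C_1$ depends on $J$, and we choose $J$ with $c_1(J+1)>C_1$. □

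**Counting the nodes.** If $\varphi$ had more than $\deg P_{\mathcal N}$ positive zeros, (3.5) with $\mathcal M=\mathcal N$ would contradict (3.4). Fix an even integer $q>7d+2+2J$. By (3.2),

$$|\mathcal N_0|\le\#\{s>0:\varphi(s)=0\}\le\deg P_{\mathcal N}\le|\mathcal N_0|+q-1. \tag{3.6}$$

Suppose that an interval $[X,2X]$, $X\ge2$, contains $\nu\ge q$ elements of $\mathcal N_0$. Remove $q$ of them from $\mathcal N$ to obtain $\mathcal M$. Then $N=\deg P_{\mathcal M}+1$ lies between $|\mathcal N_0|-q+1$ and $|\mathcal N_0|$. We may therefore apply Lemma 3.4 with $N$ of the zeros $s(k)$.

Since $q$ is even, (3.4) remains true for $P_{\mathcal M}$ outside $I=[X,\min(2X,K)]$. Thus (3.5) gives

$$c\,h^{m+1}H(h)\le C\max_{z\in I}|f(hz)|. \tag{3.7}$$

Let $\mathcal N_1$ be the set of $k\in\mathcal N_0\cap\mathcal M$ for which $s(k)$ is one of $s_3,\dots,s_N$. It misses at most $2q+1$ elements of $\mathcal N_0$. For $1\le z\le K$, (3.1) and (3.3) imply

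$$\frac{H(hz)}{H(h)}\le\prod_{k\in\mathcal N_1}\frac{h+s(k)}{hz+s(k)}\le\prod_{k\in\mathcal N_1}\frac{k+2}{k+z}.$$

At most $2q$ linear factors of $P_{\mathcal M}$ are not indexed by $\mathcal N_1$, and each has modulus at most $K$. Hence

$$|f(hz)|\le H(h)\,K^{2q}\prod_{k\in\mathcal N_1}\frac{k+2}{k-1}\ \prod_{k\in\mathcal N_1}\frac{|k-z|}{k+z}.$$

The first product is at most $\prod_{k=2}^{K-1}\frac{k+2}{k-1}\le K^3$. In the second, all factors are at most $1$. For $z\in I$, at least $\nu-2q-1$ of them are at most $\frac13$. Now (3.7) yields

$$c\,h^{m+1}\le CK^{2q+3}\,3^{-\nu},\qquad\text{so that}\qquad \nu\le C\ln K .$$

The set $\mathcal N_0$ is covered by $O(\ln K)$ dyadic intervals. By (3.6), $\varphi$ has at most $C\ln^2K$ positive zeros. By (2.6), every free cell contains a zero, and every jump lies within distance $h$ of one. This proves Theorem 3.1(i). □

### 3.3 Proof of the lower bound

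Replace an admissible control that reaches $y_d$ by its cell averages. This changes its Laplace transform by at most $2\min(h,1/\lambda)$. Since $b_n^2\le2\lambda_n$, it follows that $\rho_h\le Ch^{1/4}$.

On each free cell, replace $v$ by its value on the preceding non-free cell, or on the first non-free cell if there is no preceding one. Call the result $v^\#$, and let $\tau_1,\dots,\tau_L\in(0,T)$ be its jumps. We must show that $L\ge c\ln^2K$.

Put $w_0=(v^\#-\gamma_0)\mathbf 1_{(0,T)}$. By part (i) and (2.3), $|\hat w_0(\lambda_n)|\le C(h^{1/4}+\lambda_n^{-2})$. Moreover, $|\hat w_0'(\lambda)|\le2\lambda^{-2}$ and $\lambda_{n+1}-\lambda_n\le C\sqrt{\lambda_n}$. Therefore

$$|\hat w_0(\lambda)|\le C\big(h^{1/4}+(1+\lambda)^{-3/2}\big)\qquad(\lambda>0).$$

We test $w_0$ with a product of the kind used by Newman [16]:

$$f(\zeta)=\frac{X\zeta}{(X+\zeta)^3}\prod_{j=1}^L\frac{\sqrt\zeta-\sqrt{\tau_j}}{\sqrt\zeta+\sqrt{\tau_j}},\qquad h^{1/5}\le X\le h^{1/10}.$$

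The product has modulus at most $1$ in the sector $|\arg\zeta|\le3\pi/4$. Cauchy's formula on the upward oriented boundary $\Gamma$ of this sector gives, for $s>0$,

$$f(s)=\int_0^\infty e^{-\lambda s}\psi(\lambda)\,d\lambda,\qquad\psi(\lambda)=\frac1{2\pi i}\int_\Gamma e^{\lambda\zeta}f(\zeta)\,d\zeta .$$

We have $\psi(0)=0$, and $|e^{\lambda\zeta}-1|\le2|\lambda\zeta|^{1/4}$ on $\Gamma$. Hence $|\psi(\lambda)|\le C\min\{(\lambda X)^{1/4},(\lambda X)^{-2}\}$, and

$$\Big|\int w_0f\Big|=\Big|\int\hat w_0\psi\Big|\le C\big(h^{1/4}/X+X^{1/4}\big)\le Ch^{1/40}.$$

On the other hand, $w_0f$ has constant sign, and $|w_0|\ge1-|\gamma_0|>0$ on $(0,T)$. Restricting to $(X,2X)$ and using Jensen's inequality, we find

$$\Big|\int w_0f\Big|\ge c\exp\Big(-\sum_j\omega(\tau_j/X)\Big),\qquad\omega(t)=\int_1^2\ln\Big|\frac{\sqrt x+\sqrt t}{\sqrt x-\sqrt t}\Big|\,dx .$$

So $\sum_j\omega(\tau_j/X)\ge c\ln K$ for large $K$. Integrate this with respect to $dX/X$ over $[h^{1/5},h^{1/10}]$. Since $\int_0^\infty\omega(t)\,dt/t<\infty$, we obtain $L\ge c\ln^2K$. □

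## 4 Minors of the Green's function

### 4.1 Tools from total positivity

Let $W_N=\{\mathbf x:0<x_1<\dots<x_N\}$, ordered componentwise, and let $\Delta(\mathbf x)=\prod_{i<j}(x_j-x_i)$. For a function $L$ on $(0,\infty)$, write $L[\mathbf s,\mathbf x]=\det\big(L(s_i+x_j)\big)$.

The kernel $e^{\lambda\xi}$ is strictly totally positive, that is, all its minors with increasing arguments are positive [12]. Hence $E(\boldsymbol\lambda,\mathbf x):=|\det(e^{-\lambda_ix_j})|>0$ on $W_N\times W_N$. Here $\boldsymbol\lambda$ denotes a variable point of $W_N$. If $L(t)=\int e^{-\lambda t}d\mu(\lambda)$, with a positive measure $\mu$ of infinite support on $(0,\infty)$, the Cauchy–Binet formula gives

$$L[\mathbf s,\mathbf x]=\int_{W_N}E(\boldsymbol\lambda,\mathbf s)\,E(\boldsymbol\lambda,\mathbf x)\,d\mu^{\otimes N}(\boldsymbol\lambda)>0. \tag{4.1}$$

For two such functions, write $L\prec\tilde L$ if $L[\mathbf s,\mathbf x]/\tilde L[\mathbf s,\mathbf x]$ is nonincreasing in $\mathbf x\in W_N$, for all $N$ and all $\mathbf s\in W_N$.

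We shall use the four functions theorem of Ahlswede and Daykin [1], in the form of [13, Theorem 2.1]: *If nonnegative measurable functions on $\mathbb R^n$ satisfy $f_1(a)f_2(b)\le f_3(a\vee b)f_4(a\wedge b)$ for all $a,b$, then $\int f_1\int f_2\le\int f_3\int f_4$ for every $\sigma$-finite product measure.* Here $\vee$ and $\wedge$ are the componentwise maximum and minimum.

### 4.2 Two comparison lemmas

**Lemma 4.1** *Let $L,\tilde L$ belong to measures with $d\mu=\omega\,d\tilde\mu$, where $\omega>0$ is nondecreasing. Then $L\prec\tilde L$.*

*Proof.* We first recall why $\ln E$ is supermodular in $(\boldsymbol\lambda,-\mathbf x)$; more general inequalities of this kind are in [18]. Fix all but two of these $2N$ variables. Give the remaining two the nearby values $a<a'$ and $b<b'$, respectively. Then

$$E_{ab}E_{a'b'}-E_{ab'}E_{a'b}$$

is a product of two minors of $e^{\lambda\xi}$ with increasing arguments. This is the Desnanot–Jacobi identity if one variable indexes a row and the other a column. Otherwise it is the three-term Plücker relation. So all mixed second derivatives of $\ln E$ are nonnegative. The domain is convex and closed under $\vee$ and $\wedge$, and supermodularity follows by integration.

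In particular, for $\mathbf x\le\mathbf x'$,

$$E(\boldsymbol\lambda,\mathbf x')\,E(\boldsymbol\kappa,\mathbf x)\le E(\boldsymbol\lambda\vee\boldsymbol\kappa,\mathbf x)\,E(\boldsymbol\lambda\wedge\boldsymbol\kappa,\mathbf x').$$

The same holds with $\mathbf x=\mathbf x'=\mathbf s$. Put $\Omega(\boldsymbol\lambda)=\prod_i\omega(\lambda_i)$ and $F_{\mathbf x}=E(\cdot,\mathbf s)E(\cdot,\mathbf x)\mathbf 1_{W_N}$. The four functions theorem applies to

$$(f_1,f_2,f_3,f_4)=(\Omega F_{\mathbf x'},\ F_{\mathbf x},\ \Omega F_{\mathbf x},\ F_{\mathbf x'}).$$

By (4.1), it gives $L[\mathbf s,\mathbf x']\,\tilde L[\mathbf s,\mathbf x]\le L[\mathbf s,\mathbf x]\,\tilde L[\mathbf s,\mathbf x']$. □

The next lemma replaces the discrete spectrum of the interval by the continuous spectrum of a half-line. Define

$$G_1(t)=\sum_n\frac{b_n^2}{\lambda_n}e^{-\lambda_nt},\qquad G_\infty(t)=\frac1\pi\int_0^\infty\frac{e^{-\lambda t}\,d\lambda}{\sqrt\lambda\,(1+\lambda/\alpha^2)} .$$

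Their Laplace transforms are

$$\hat G_1(q)=\frac1{q/\alpha+\sqrt q\coth\sqrt q},\qquad\hat G_\infty(q)=\frac1{q/\alpha+\sqrt q}. \tag{4.2}$$

The first formula follows from (2.2) and Parseval's identity for the functions $1$ and $\cosh(\sqrt q\,x)$. The second is an elementary integral.

**Lemma 4.2** *It holds that $G_1\prec G_\infty$.*

*Proof.* We use a monotonicity argument familiar from non-intersecting path ensembles, cf. [3].

*A random walk.* For $M\ge2$, let $\kappa=(1+M/\alpha)^{-1}$. Consider the walk on $\{0,1,2,\dots\}$ with the following steps. From $0$ it moves to $1$. From $1$ it moves up with probability $\kappa/(1+\kappa)$ and down otherwise. From all other sites it moves up or down with probability $\frac12$.

Let $r_l$ be the probability of going from $0$ to $0$ in $2l$ steps. Let $r_l^*$ be the probability of doing so without exceeding the height $M$. Both sequences are nonincreasing, by reversibility and the spectral theorem.

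Give each step the factor $1/\cosh\vartheta$. The generating function of the first passage from $2$ to $1$ without exceeding $M$ is then $\sinh((M-1)\vartheta)/\sinh(M\vartheta)$. Decomposing paths at their returns to $1$ and to $0$, we get

$$\sum_l\frac{r_l^*}{\cosh^{2l}\vartheta}=\frac{1+\kappa Q}{\tanh^2\vartheta+\kappa Q},\qquad Q=\tanh\vartheta\,\coth(M\vartheta).$$

The same formula holds for $r_l$, with $Q=\tanh\vartheta$. Take $\cosh^2\vartheta=e^{q/M^2}$ and let $M\to\infty$. After multiplication by $\kappa/M$, the two sums tend to the functions in (4.2). By the continuity theorem for Laplace transforms and monotonicity,

$$\kappa M\,r^*_{\lfloor M^2t\rfloor}\to G_1(t),\qquad\kappa M\,r_{\lfloor M^2t\rfloor}\to G_\infty(t), \tag{4.3}$$

locally uniformly in $t>0$.

*Non-intersecting paths.* For integer points $\mathbf a,\mathbf c\in W_N$, put $Z(\mathbf c)=\det(r_{a_i+c_j})$ and $Z^*(\mathbf c)=\det(r^*_{a_i+c_j})$. Weight each edge in the time-height plane by its transition probability. By the Lindström–Gessel–Viennot lemma [8, 15], $Z(\mathbf c)$ is the total weight of the families of vertex-disjoint paths $\pi_i$ from $(-2a_i,0)$ to $(2c_i,0)$. Indeed, any other pairing of the endpoints forces two paths to meet. Likewise, $Z^*(\mathbf c)$ is the weight of those families that do not exceed the height $M$.

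Extend each path beyond both endpoints by straight rays into negative heights, with edges of weight $1$. Disjointness then means $\pi_1<\dots<\pi_N$ at all times.

Let $\mathbf c\le\mathbf c'$, and let $\pi$ and $\pi'$ be families ending at $\mathbf c$ and $\mathbf c'$. Then $\pi\wedge\pi'$ and $\pi\vee\pi'$ are families of the same kind, ending at $\mathbf c$ and $\mathbf c'$, respectively. The heights of $\pi_i$ and $\pi_i'$ have equal parity, so these paths can cross only at vertices. The two new families therefore use the same edges as the two old ones, and the product of the weights is unchanged. If $\pi'$ does not exceed $M$, neither does $\pi\wedge\pi'$. The four functions theorem, with counting measure on the heights in a finite time window, gives

$$Z^*(\mathbf c')\,Z(\mathbf c)\le Z(\mathbf c')\,Z^*(\mathbf c).$$

Now take $\mathbf a=\lfloor M^2\mathbf s\rfloor$, $\mathbf c=\lfloor M^2\mathbf x\rfloor$, $\mathbf c'=\lfloor M^2\mathbf x'\rfloor$, and use (4.3). □

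### 4.3 Proof of Proposition 3.2

The function $G_\infty''$ has the nondecreasing spectral density $\pi^{-1}\lambda^{3/2}/(1+\lambda/\alpha^2)$. So $G_\infty''\prec1/t$ by Lemma 4.1. By Cauchy's determinant formula, this says that

$$\frac{G_\infty''[\mathbf t,\mathbf x]}{\Delta(\mathbf x)}\prod_{i,j}(t_i+x_j)\quad\text{is nonincreasing in }\mathbf x .$$

Subtracting consecutive rows and writing the differences as integrals, twice, we obtain

$$G_\infty[\mathbf s,\mathbf x]=\int_{s_i<r_i<s_{i+1}}\ \int_{r_i<t_i<r_{i+1}}G_\infty''[\mathbf t,\mathbf x]\,d\mathbf t\,d\mathbf r,\qquad s_{N+1}=r_{N+1}=\infty .$$

In this integral, $t_i<s_{i+2}$ for $i\le N-2$. Hence $\prod_{i\ge3}(s_i+x)\big/\prod_{i\ge1}(t_i+x)$ is nonincreasing in $x>0$. It follows that

$$\frac{L[\mathbf s,\mathbf x]}{\Delta(\mathbf x)}\prod_{i=3}^N\prod_{j=1}^N(s_i+x_j)\quad\text{is nonincreasing in }\mathbf x \tag{4.4}$$

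for $L=G_\infty$. Lemmas 4.1 and 4.2 give $G\prec G_1\prec G_\infty$, so (4.4) also holds for $L=G$.

The Harish-Chandra–Itzykson–Zuber formula [11] states that

$$\frac{E(\boldsymbol\lambda,\mathbf x)}{\Delta(\mathbf x)}=c_N\,\Delta(\boldsymbol\lambda)\int_{U(N)}\exp\Big(-\sum_{i,j}|U_{ij}|^2\lambda_ix_j\Big)dU,$$

where $c_N>0$ and $dU$ is Haar measure on the unitary group. By (4.1), $\mathcal H(\mathbf x)=G[\mathbf s,\mathbf x]/\Delta(\mathbf x)$ is therefore the Laplace transform of a positive measure on $[0,\infty)^N$. It extends to a symmetric holomorphic function on $\{\operatorname{Re}x_j>0\text{ for all }j\}$.

Let $\sigma_1,\dots,\sigma_{N-1}$ be the zeros of $P$, and put $H(x)=\mathcal H(x,\sigma_1,\dots,\sigma_{N-1})$. Then $H>0$ on $(0,\infty)$ and $|H(x+iy)|\le H(x)$.

Suppose first that the $\sigma_j$ are distinct. Then $PH$ is a constant multiple of the determinant with columns indexed by $x,\sigma_1,\dots,\sigma_{N-1}$, so it lies in the span of the $G(s_i+\cdot)$. Property (3.1) follows from (4.4), because the increasing rearrangement of $(x,\sigma_1,\dots,\sigma_{N-1})$ is nondecreasing in $x$. Multiple zeros are covered by passing to the limit, since the span is finite-dimensional. □

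## 5 The distance from the target

### 5.1 The asymptotic formula

Put $(\beta,\theta)=(\alpha,\frac34)$ in the Robin case and $(\beta,\theta)=(1,\frac14)$ in the Dirichlet case. Define

$$C_*=\frac{\beta\,m\,|\gamma_m|}{(m+2\theta)\sqrt{2\pi(m+\theta)}} .$$

**Theorem 5.1** *Let $0<\alpha\le\infty$, $T>0$, and let $y_d$ be a non-constant even polynomial. Then, as $K\to\infty$,*

$$\rho_h\ge(C_*-o(1))\Big(\frac h{2\ln\ln K}\Big)^{m+\theta}.$$

*If $y_d$ is strictly reachable, then $\rho_h\sim C_*\big(h/(2\ln\ln K)\big)^{m+\theta}$.*

The iterated logarithm arises as follows. By (2.4), one has to approximate $\ln^{-m}(1/z)$ by a polynomial. The box constraint limits its effective degree to the order $\ln K$. Such a polynomial resolves the singularity at $z=0$ only down to $z\approx\ln^{-2}K$.

We set

$$t_n=h\lambda_n,\qquad\omega_n=h^{-2\theta}b_n^2\lambda_n^{-2},\qquad\|\Psi\|_h^2=\sum_n\omega_n\Psi(t_n)^2 .$$

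For a step function $v$, (2.3) and (2.4) give

$$\|y(\cdot,T)-y_d\|=h^{m+\theta}\|\mathcal R\|_h,\qquad \mathcal R(t)=F(e^{-t})-\sum_{j=m}^d\gamma_jh^{j-m}t^{-j}, \tag{5.1}$$

where $F(z)=h^{-m}\big((1-z)\sum_kv_kz^k-\gamma_0\big)$.

By (2.1), the quotient of $\omega_n$ and $t_n^{-2\theta-1}(t_{n+1}-t_n)$ is independent of $h$ and tends to $\beta^2/\pi$ as $n\to\infty$. It follows that $\|\min(1,t)\|_h\le C$. Moreover, for fixed $j\ge0$ and uniformly in $\Lambda\ge1$,

$$\sum_{t_n\ge\Lambda}\omega_nt_n^{-j}\sim\frac{\beta^2}{\pi}\,\frac{\Lambda^{-j-2\theta}}{j+2\theta}\qquad(h\to0).$$

Using this for $j=0,m,2m$, we obtain

$$\min_{a\in\mathbb R}\big\|(a-\gamma_mt^{-m})\mathbf 1_{t\ge\Lambda}\big\|_h\sim C_*\Lambda^{-m-\theta}. \tag{5.2}$$

The minimizer $a_\Lambda$ satisfies $|a_\Lambda|\le|\gamma_m|$.

In both parts of the proof we fix $\delta\in(0,1)$, and constants may depend on it. The classical polynomial inequalities that we use can be found in [5].

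### 5.2 Estimate from below

Let $v$ be optimal. We may assume $\|\mathcal R\|_h\le1$, since otherwise the bound is clear. The coefficients of $F$ are $O(h^{-m})$. Its Taylor polynomial $Q$ of degree $D=\lceil(m+1)\ln K\rceil$ therefore satisfies

$$\mathcal R(t)=Q(e^{-t})-\gamma_mt^{-m}+O(h)\qquad(t\ge1). \tag{5.3}$$

In particular, $\sum_{t_n\ge1}\omega_nQ(e^{-t_n})^2\le C$. Put

$$A^2=\int_1^\infty Q(e^{-t})^2e^{-\delta t}dt=\int_0^{1/e}Q(z)^2z^{\delta-1}dz .$$

The inequalities of Nikolskii and Markov give $|Q'|\le CD^3A$ on $[0,1/e]$. For $t\ge1$ with $t_{n-1}<t\le t_n$, this yields

$$|Q(e^{-t})|\le|Q(e^{-t_n})|+CD^3A\sqrt{ht}.$$

Since $\int_{t_{n-1}}^{t_n}e^{-\delta t}dt\le C\omega_n$, we get $A^2\le C+ChD^6A^2$. Hence $A\le C$ for large $K$.

The orthonormal Jacobi polynomials for the weight $x^{\delta-1}$ on $[0,1]$ are

$$p_j(x)=\sqrt{2j+\delta}\ \frac{(\delta)_j}{j!}\ {}_2F_1(-j,j+\delta;\delta;x).$$

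For $j\ge1$, the prefactor is $O(j^{\delta-1/2})$. The coefficient of $x^r$ in the hypergeometric polynomial has modulus at most $(2j^2)^r/(\delta\,r!)$. So $|p_j(x)-p_j(0)|\le Cj^{\delta+3/2}x$ for $0\le x\le j^{-2}$. Expanding $Q(x/e)$ in the $p_j$ and applying the Cauchy–Schwarz inequality, we find

$$|Q(z)-Q(0)|\le CD^{2+\delta}z\qquad(0\le ez\le D^{-2}).$$

Take $\Lambda=(2+2\delta)\ln D$. For $t\ge\Lambda$, (5.3) becomes $\mathcal R(t)=Q(0)-\gamma_mt^{-m}+O(D^{-\delta})$. By (5.2),

$$\|\mathcal R\|_h\ge(C_*-o(1))\Lambda^{-m-\theta}.$$

Since $\ln D\sim\ln\ln K$ and $\delta$ is arbitrary, the first assertion of Theorem 5.1 follows. □

### 5.3 Estimate from above

A *cut-off* for a polynomial $p$ is a function $W\in C^\infty(\mathbb R)$ that vanishes in a neighbourhood of $(-\infty,0]$, equals $-p$ on $[T,\infty)$, and satisfies $\hat W(\lambda_n)=0$ for all $n$. The following lemma is proved in the Appendix.

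**Lemma 5.2** *Every polynomial $p$ has a cut-off $W_p$, which can be chosen to depend linearly on $p$. If $y_d$ is strictly reachable, then $g$ has a cut-off $W^*$ with $\max_{[0,T]}|g+W^*|<1$.*

For $j\ge1$, let $R_j$ be the polynomial in $1/(1-z)$ for which

$$E_j(z)=\ln^{-j}(1/z)-R_j(z)$$

is holomorphic at $z=1$ and vanishes there. The leading term of $R_j$ is $(1-z)^{-j}$, and $|E_j(z)|\le C(1-z)$ on $(0,1]$. The identity

$$(1-z)\sum_{k\ge0}p(kh)z^k=\gamma_0+\sum_{j=m}^d\gamma_jh^jR_j(z)$$

defines a polynomial $p$ of degree $d$. By the binomial series, the coefficients of $p-g$ are $O(h)$.

Now let $D=\lfloor\frac12\ln K\rfloor$ and $\Lambda=(2-2\delta)\ln D$. Put

$$\Psi(t)=\min\{1,(t-\Lambda)_+\}\,(a_\Lambda-\gamma_mt^{-m}),\qquad V(z)=\frac{\gamma_mE_m(z)+\Psi(\ln(1/z))}{1-z}.$$

We have $|V|\le C$ and $|V'(z)|\le C/z$ a.e. on $(0,1)$. For $z\le e^{-\Lambda-1}$, the numerator equals $a_\Lambda-\gamma_mR_m(z)$, so $|V'|\le C$ there. Hence $\xi\mapsto V(\xi^2)$ has Lipschitz constant at most $Ce^{\Lambda/2}=CD^{1-\delta}$ on $[-1,1]$.

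By Jackson's theorem, there is a polynomial $Q(z)=\sum_{k\le D}q_kz^k$ with $|Q-V|\le CD^{-\delta}$ on $[0,1]$. By Bernstein's lemma, $|Q|\le C(3+\sqrt8)^D$ on the unit disc. Thus $|q_k|\le C6^D\le CK^{0.9}$. Set $q_k=0$ for $k>D$, and define

$$v_k=p(kh)+W(kh)+h^mq_k,\qquad W=W^*+W_{p-g}.$$

For large $K$ we have $v_k=0$ when $k\ge K$, and $|v_k|\le1$ for all $k$ by Lemma 5.2. So $v$ is admissible for $(P_h)$.

For each $r$, we have $|\hat W(\zeta)|\le C_r|\zeta|^{-r}$ in $\operatorname{Re}\zeta\ge\lambda_1$, uniformly in $h$. Poisson's summation formula and $\hat W(\lambda_n)=0$ give, for $r\ge2$,

$$h\sum_kW(kh)e^{-kt_n}=\sum_{j\ne0}\hat W(\lambda_n+2\pi ij/h)=O(h^r),$$

uniformly in $n$. Take $r=m+2$ and insert $v$ into (5.1). At $t=t_n$, with $z=e^{-t}$, we obtain

$$\mathcal R(t)=(1-z)Q(z)-\gamma_mE_m(z)+O\big(h(1-z)\big)=\Psi(t)+O\big(D^{-\delta}\min(1,t)\big).$$

By (5.2), $\|\mathcal R\|_h\le(C_*+o(1))\Lambda^{-m-\theta}$. Letting $\delta\to0$ completes the proof of Theorem 5.1. □

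## 6 Application: Schittkowski's target and Tikhonov regularization

For $y_d(x)=(1-x^2)/2$ we have $g(s)=s-1/\alpha$, so that $m=\gamma_1=1$ and $|\mathcal By_d|=1/\alpha$. Theorems 3.1 and 5.1 take the following form.

**Conclusion 6.1** *Let $y_d(x)=(1-x^2)/2$, $T>0$ and $0<\alpha\le\infty$. Then $|\bar u_h|=1$ outside a set of measure $O(h\ln^2K)$, and*

$$\rho_h\ge(1-o(1))\cdot\begin{cases}\alpha\sqrt{\dfrac8{175\pi}}\Big(\dfrac h{2\ln\ln K}\Big)^{7/4},&\alpha<\infty,\\[3mm]\sqrt{\dfrac8{45\pi}}\Big(\dfrac h{2\ln\ln K}\Big)^{5/4},&\alpha=\infty.\end{cases}$$

*These bounds are asymptotic equalities if $y_d$ is strictly reachable. If $\alpha>1$ and $y_d$ is reachable, the number of jumps of $\bar u_h$ is of exact order $\ln^2K$.*

We do not decide here for which $\alpha$ and $T$ this target is reachable. The hypothesis of strict reachability is, however, met by many targets. By Lemma 5.2, the bounded control $g+W_g$ reaches $y_d$ if (1.3) is ignored. Hence, for every $\alpha$ and $T$, all sufficiently small multiples of any even polynomial are strictly reachable.

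In [6, Section 6], the term $\frac\eta2\|u\|_{L^2}^2$ is added to the objective. As $\eta\to0$, this selects the optimal control $u_{\min}$ of least $L^2$-norm. Let $u_{h,\eta}$ solve the regularized version of $(P_h)$.

**Conclusion 6.2** *For a strictly reachable non-constant even polynomial target, the limits $h\to0$ and $\eta\to0$ do not commute in $L^2(0,T)$:*

$$\lim_{\eta\to0}\lim_{h\to0}u_{h,\eta}=u_{\min},\qquad\liminf_{h\to0}\Big\|\lim_{\eta\to0}u_{h,\eta}-u_{\min}\Big\|_{L^2}\ge\sqrt T-\|u_{\min}\|_{L^2}>0 .$$

*Proof.* For fixed $\eta>0$ the functional is strongly convex, and cell averages approximate every admissible control. So $u_{h,\eta}$ tends to the regularized continuous solution as $h\to0$. The latter tends to $u_{\min}$ as $\eta\to0$.

For fixed $h$, the uniqueness in Lemma 2.1 gives $u_{h,\eta}\to\bar u_h$. Theorem 3.1 yields $\|\bar u_h\|_{L^2}\to\sqrt T$, whereas strict reachability gives $\|u_{\min}\|_{L^2}<\sqrt T$. □

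**Remark 6.3** Our results concern exact minimizers of $(P_h)$, with the full Fourier series, and the constants in Theorem 3.1 are not explicit. The controls without bang-bang structure shown in [6, Section 6] were computed with finite differences and the implicit Euler method. That scheme is not covered here, and those computations are not contradicted.

## 7 Appendix: Construction of the cut-offs

Fattorini and Russell [7] showed that the functions $e^{-\lambda_ns}$ have a biorthogonal sequence in $L^2(0,T/2)$ whose norms are $O(e^{\epsilon\lambda_n})$ for every $\epsilon>0$. This has the following consequence.

(∗) *If $|c_n|\le A\,e^{-\lambda_nT/2}$ for all $n$, there is $\psi\in C_c^\infty(0,T)$ with $\hat\psi(\lambda_n)=c_n$ and $\|\psi\|_\infty\le CA$.*

To see this, fix a probability density $\chi\in C_c^\infty(0,T/4)$, so that $\hat\chi(\lambda_n)\ge e^{-\lambda_nT/4}$. Solve the moment problem with data $c_n/\hat\chi(\lambda_n)$ in $L^2(0,T/2)$, and convol the solution with $\chi$.

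*Proof of Lemma 5.2.* For $0<\epsilon\le T/4$, let $\zeta_\epsilon:\mathbb R\to[0,1]$ be smooth, equal to $0$ for $s\le T-\epsilon$ and to $1$ for $s\ge T$. For a monomial $p$, (∗) gives a function $\psi$ with the same moments as $\zeta_{T/4}\,p$. Set $W_p=\psi-\zeta_{T/4}\,p$ and extend linearly.

Now let $v$ reach $y_d$ with $\|v\|_\infty=\kappa<1$. Recall from Section 2 that $|g(0)|\le\kappa$. Extend $v$ by $g$ to $s<0$, so that $w=v-g$ vanishes there. Let $\chi_\epsilon$ be a smooth probability density supported in $[\epsilon,2\epsilon]$. All moments of $\chi_\epsilon*w$ vanish. Put

$$v_\epsilon=g+\chi_\epsilon*w=\chi_\epsilon*v+(g-\chi_\epsilon*g).$$

The last bracket is a polynomial with coefficients $O(\epsilon)$. Hence $|v_\epsilon|\le\kappa+C\epsilon$ on $[0,T+2\epsilon]$, and $|v_\epsilon(s)|\le C\epsilon s^d$ for $s\ge T+2\epsilon$. The moments of $\zeta_\epsilon v_\epsilon$ are therefore bounded by $C\epsilon\,e^{-\lambda_nT/2}$. Let $\psi$ be the function from (∗) with these moments. Then

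$$W^*=\chi_\epsilon*w-\zeta_\epsilon v_\epsilon+\psi$$

is a cut-off for $g$. On $[0,T]$, the function $g+W^*=(1-\zeta_\epsilon)v_\epsilon+\psi$ is bounded by $\kappa+C\epsilon$, which is less than $1$ for small $\epsilon$. □
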